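# Multi-Stage Reduced-Rank Multi-Task Learning with Ill-Conditioned Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank multi-task learning fits $m$ regression tasks in $d$ dimensions through a weight matrix of rank $r$. Han and Zhang (2016) bounded the error of a multi-stage method for this problem under an eigenvalue assumption. If the task Gram matrices have joint condition number $\kappa$, the best prediction bound that we know for an efficient method is of order $\sigma^2\kappa r(d+m)$, which is $\kappa$ times the minimax lower bound. We give a multi-stage method with convex stages whose prediction error is of order
$$\sigma^2r\Big(d+m+\sqrt{\kappa dm\gamma}\Big),\qquad \gamma=1+|\ln(m/d)|.$$
No condition is placed on the singular values of the weight matrix. The method is minimax optimal for prediction whenever $m/d$ or $d/m$ is at least $\kappa\gamma$, and its trace norm error has the minimax order for every $\kappa$. We also prove a low-degree lower bound that matches the term $r\sqrt{\kappa dm}$, up to logarithms, at ranks near $\sqrt m$.

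## Introduction

Multi-task learning (MTL) estimates several related predictors together. A standard way to relate linear tasks is to require that their weight vectors span a subspace of small dimension, and the standard convex device for this is the trace norm (Argyriou, Evgeniou, and Pontil 2008). Because the trace norm also shrinks large singular values, Han and Zhang (2016) proposed the RAMUSA method, which exempts the leading directions of one estimate from the penalty at the next stage. Their main result, Theorem 2 of that paper, bounds the trace norm error by a term that decays over the stages plus a fixed floor.

The floor grows when the designs are ill-conditioned, and other efficient estimators have the same weakness. The penalty must be large enough to suppress noise in the well-observed directions, so it erases signal in the poorly observed ones. Exempting the directions of the previous estimate cannot restore a signal that this estimate missed. The result is a factor $\kappa$ in the prediction error. When the tasks have different Gram matrices, a common whitening of the features does not in general remove it.

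In this paper we choose the exempt directions differently. Our Gradient-guided Reduced-rAnk Multi-Stage (GRAMS) method uses the gradient of the loss at the previous estimate. For $d\le m$, the rows of this gradient select $d$ linear combinations of the $m$ tasks. We show that these combinations control the bias of the stage. They can be estimated with noise of order $\sqrt d$ rather than $\sqrt m$, so a stage with large bias reveals how to correct the exempt subspace. This leads to the rate in the abstract. We then construct a testing problem that any substantially better estimator would solve, and prove that low-degree statistics fail on it.

## The GRAMS Model

Task $i$ has a design $X_i\in\mathbb R^{n_i\times d}$ and responses $y_i\in\mathbb R^{n_i}$. The weight matrix is $W=[w_1,\dots,w_m]$. Table 1 collects the notation.

Table 1: Notation.

| Notation | Meaning |
|---|---|
| $y$, $\mathcal XW$ | The stacked vectors $(y_i)_i$ and $(X_iw_i)_i$ |
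| $\mathcal X^*$ | The adjoint of $\mathcal X$ |
| $\lVert W\rVert$, $\lVert W\rVert_F$, $\lVert W\rVert_*$ | Spectral, Frobenius and trace norms |
| $\lVert W\rVert_{r^+}$ | The sum of the $r$ largest singular values |
| $R$, $M$, $\gamma$ | $\min(d,m)$, $\max(d,m)$ and $\ln(eM/R)$ |
| $\mu$, $L$ | The smallest and largest eigenvalues among all $X_i^TX_i$ |
| $\kappa$ | The condition number $L/\mu$ |
| $C$ | An absolute constant that may change between lines |

Our upper bounds use only the linearity of $\mathcal X$ and the inequalities
$$\mu\|W\|_F^2\le\|\mathcal XW\|_2^2\le L\|W\|_F^2 .$$
We may therefore transpose the unknown, and we describe the method for $d\le m$.

Each stage solves
$$\min_W\ \tfrac12\|y-\mathcal XW\|_2^2+\lambda\|PW\|_*, \tag{1}$$
where $P$ is an orthogonal projector whose kernel is the exempt subspace. Minimizing $\|PW\|_*$ over all kernels of a given dimension yields the truncated trace norm used in RAMUSA. Problem (1) is thus a convex majorant of a RAMUSA stage. What remains is to choose $P$.

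## The Multi-Stage Algorithm for GRAMS

The algorithm takes the noise level $\sigma$ and a rank bound $1\le r\le d$. The need to know $r$ is removed later. Put
$$\bar\sigma=\sqrt3\,\sigma,\qquad \lambda=8\bar\sigma\sqrt{Lm},\qquad \epsilon=4\bar\sigma\sqrt{m/\mu}.$$
Candidate subspaces are encoded by the convex set
$$\mathcal F=\{K\in\mathbb R^{d\times d}:\ 0\preceq K\preceq I,\ \operatorname{tr}K\le r\}.$$

**Algorithm 1** (GRAMS).

*Initialization.*

1. Draw independent $h_0,h_1,h_2\sim\mathcal N(0,\bar\sigma^2I)$. Put $y^{(j)}=y+h_j-\frac13(h_0+h_1+h_2)$, and let $Z_j$ be the least squares estimate from $y^{(j)}$.
2. Let $S_0$ be the span of the top $r$ left singular vectors of $Z_0$, and let $P_0$ project onto $S_0^\perp$. Put $W_0=(I-P_0)Z_0$, $Y=P_0Z_2$ and
$$\mathcal W=\{W:\ \|W-W_0\|\le2\epsilon,\ \|W-W_0\|_*\le4r\epsilon\}.$$
3. Choose any $K_1\in\mathcal F$.

*Stage $l=1,2,\dots$*

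4. Let $B_l\in\mathbb R^{d\times2r}$ hold an orthonormal basis of eigenvectors for the eigenvalues of $K_l$ that are at least $1/2$, padded with zero columns. Round its entries toward zero to multiples of $m^{-1/2}$, giving $\tilde B_l$.
5. Let $P_l$ be the orthogonal projector with kernel $S_0+\operatorname{col}(\tilde B_l)$. Solve (1) with $y^{(1)}$ and $P_l$, giving $W_l$. Put $G_l=\mathcal X^*(y^{(1)}-\mathcal XW_l)/\lambda$.
6. Define the convex score $\varphi_l(K)=\|(I-K)YG_l^T\|_{r^+}$. Let $U,V$ hold the top $r$ left and right singular vectors of $(I-K_l)YG_l^T$, and let $J_l$ be the symmetric part of $UV^TG_lY^T$.
7. Let $K_{l+1}$ be the Frobenius projection of $K_l+J_l/(3\epsilon\sqrt l)$ onto $\mathcal F$.

*Output after $l$ stages.* Take $j\le l$ with the smallest $\varphi_j(K_j)$ and return
$$\hat W^{(l)}=\arg\min_{W\in\mathcal W}\|\mathcal X(W-W_j)\|_2 .$$

The rounding in step 4 limits the number of possible stage problems. This is what allows all stages to reuse the same data.

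Apart from sampling and rounding, every step is linear algebra or a semidefinite-representable convex program. We will see that $\lceil M/R\rceil$ stages suffice, so the method runs in polynomial time. Like Han and Zhang, we analyze exact solutions of the subproblems.

## Theoretical Analysis

We first bound the error of one stage by its score. We then bound the error of the whole algorithm and examine whether it can be improved. All proofs are in the supplementary material that follows the references.

### Setup

The designs are fixed, and
$$y=\mathcal X\bar W+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I),\qquad \operatorname{rank}\bar W\le r.$$

**Assumption 1.** $\mu>0$.

This follows from the assumption of Han and Zhang. With $n_i=n$, they require $\|\mathcal X\Delta\|_2\ge\kappa_0\sqrt{mn}\,\|\Delta\|_*$ for matrices of some rank $s$. (We read the map $\mathcal Q$, which their main text does not define, as the identity.) A matrix with one nonzero column is a limit of rank-$s$ matrices, so $\mu\ge mn\kappa_0^2$.

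### Estimation Error Bounds

**Theorem 1.** *Let Assumption 1 hold, let $d\le m$, and put $\eta=6\bar\sigma r\sqrt{d\gamma/\mu}$. With probability at least $1-4e^{-2d\gamma}$, there is a matrix $K^*\in\mathcal F$ such that every stage satisfies $\varphi_l(K^*)\le\eta$ and*
$$\|\mathcal X(W_l-\bar W)\|_2^2\le64\bar\sigma^2rm+4\lambda\varphi_l(K_l)+8\lambda\eta. \tag{2}$$

A small score therefore certifies an accurate stage. A large score separates $K_l$ from $K^*$, and step 7 exploits this separation. Our main result follows.

**Theorem 2.** *Under Assumption 1, with probability at least $1-4e^{-2R\gamma}$, the following hold for every initial value $K_1$ and every $l\ge1$:*
$$\|\hat W^{(l)}-\bar W\|_*\le56\,r\sigma\sqrt{M/\mu},\qquad \|\hat W^{(l)}-\bar W\|\le28\,\sigma\sqrt{M/\mu}, \tag{3}$$
$$\|\mathcal X(\hat W^{(l)}-\bar W)\|_2^2\le C\sigma^2r\Big(M+\sqrt{\kappa dm\gamma}+M\sqrt{\kappa/l}\Big). \tag{4}$$
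*In particular, for $l\ge M/R$,*
$$\|\mathcal X(\hat W^{(l)}-\bar W)\|_2^2\le C\sigma^2r\Big(d+m+\sqrt{\kappa dm\gamma}\Big). \tag{5}$$

*Statistical optimality.* Matrices supported on $r$ fixed rows, or on $r$ fixed columns if $d>m$, form a Gaussian linear model of dimension $rM$. Hence the minimax prediction risk is at least $\sigma^2rM$ for every design satisfying Assumption 1. Bound (5) has this order whenever $\kappa\gamma\le M/R$. For $X_i^TX_i=\mu I$, the same submodel shows that the rates in (3) cannot be improved. Truncated least squares already attains (3). The new content is (4) and (5), obtained together with (3).

*Comparison with the RAMUSA bound.* The limiting trace norm bound of Han and Zhang is at least $2\phi\sqrt{dm}/(mn\kappa_0^2)$. We read their constant $\phi$ as $\sigma\sqrt L$, the scale of the noise in $X_i^Ty_i$. Testing their assumption on a matrix with $s$ equal singular values gives $mn\kappa_0^2\le L/s$, and we saw that $mn\kappa_0^2\le\mu$. Their floor is therefore at least
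$$2\sigma\sqrt{\max(s,\kappa)\,dm/\mu}.$$
For $s\ge r$, this exceeds (3) by a factor of order at least $\sqrt{R/r}$, and the factor is unbounded in $\kappa$. Moreover, (3) holds from the first stage.

*Comparison with the rate $\sigma^2\kappa rM$.* Since $dm\gamma\le M^2$, bound (5) always gains a factor of order at least $\sqrt\kappa$. It gains the full factor $\kappa$ when $\kappa\gamma\le M/R$.

The earlier factor $\kappa$ is a real loss. Let half of the Gram matrices be $\mu I$ and the others $LI$. The usual tuning condition $\lambda\ge2\|\mathcal X^*\xi\|$ then forces $\lambda\gtrsim\sigma\sqrt{LM}$. Let $\bar W$ be supported on the first half of the tasks, with $r$ singular values equal to $\lambda/(2\mu)$. Then $\|\mathcal X^*y\|\le\lambda$, so the trace norm estimate is zero, and so is every later RAMUSA iterate. Their prediction error is $r\lambda^2/(4\mu)\gtrsim\sigma^2\kappa rM$.

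*Unknown rank.* The rule of Lepski (1991) applies. Fix $l$, and let $e_1(r)$ and $e_2(r)$ be the bounds of Theorem 2 in the norms $\|\cdot\|_*$ and $\|\mathcal X\cdot\|_2$. Run the algorithm for $r=1,\dots,R$. Select the smallest $r$ whose output is within $2e_1(r')$ and $2e_2(r')$ of the output for every $r'\ge r$. With probability at least $1-4Re^{-2R\gamma}$, the value $\bar r=\max(1,\operatorname{rank}\bar W)$ qualifies. The selected output then has errors at most $3e_1(\bar r)$ and $3e_2(\bar r)$.

### A Low-Degree Lower Bound

We now give evidence that efficient methods cannot avoid the term $r\sqrt{\kappa dm}$. Here either of $d,m$ may be the larger. Consider a sequence of parameters with $\sigma=1$, an integer $D$, and
$$D\to\infty,\qquad D=o(\kappa),\qquad \kappa=o(d),\qquad r=\lceil D^2\sqrt m\rceil\le R. \tag{6}$$
Put
$$q=\lfloor d/(8D)\rfloor,\qquad \alpha=\sqrt{q/(\kappa d)},\qquad \theta^2=\sqrt{d/D}.$$

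A *task with center* $u$, where $u$ is a unit vector, is generated as follows. Draw a rank-$q$ orthogonal projector $F$ uniformly subject to $\|Fu\|_2^2=\alpha$, and set
$$X=I+(\sqrt\kappa-1)F,\qquad y=\theta Xu+g,\qquad g\sim\mathcal N(0,I_d).$$
Let $c$ be the cosine between $Fu$ and $Fy$, and let $c'$ be the cosine between $(I-F)u$ and $(I-F)y$. We record $t=(F,y,c,c')$ and condition on
$$\beta:=\alpha c^2+(1-\alpha)c'^2\le16/\sqrt{dD}. \tag{7}$$
This event fails with probability $o(1/m)$. Write $\mathbb Q_u$ for the resulting law of $t$, and $\mathbb Q$ for its average over uniform $u$.

A *cluster* consists of $\mathrm{Poisson}(m/r)$ tasks drawn independently with a common center. A *pool* $\mathcal B$ is the unlabeled union of $\mathrm{Poisson}(r/2)$ independent clusters with uniform centers. Let $t_0$ be one further task with an independent uniform center. We wish to distinguish two hypotheses:

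- $\mathbb H_0$: we observe $(t_0,\mathcal B)$.
- $\mathbb H_1$: we observe $(t_0,\mathcal B\cup\mathcal C)$, where $\mathcal C$ is an extra cluster with the center of $t_0$.

A statistic has *degree at most $D$* if it has the form
$$f(t_0,\mathcal B)=\sum_{T\subseteq\mathcal B,\ |T|\le D}f_{|T|}(t_0,T),$$
with measurable kernels $f_j$ of at most polynomial growth. The kernels need not be polynomials or be efficiently computable.

**Theorem 3.** *Assume (6).*

*(a) Every statistic of degree at most $D$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le CD^{-2}\sqrt{\operatorname{Var}_0f}$$
*for all sufficiently large members of the sequence.*

*(b) Suppose that an estimator satisfies*
$$\|\mathcal X(\hat W-\bar W)\|_2^2=o\big(r\sqrt{\kappa dm}/D^3\big)$$
*with probability tending to one, uniformly over $\operatorname{rank}\bar W\le r$ and $I\preceq X_i^TX_i\preceq\kappa I$. Then one call to it, with polynomial additional time, distinguishes $\mathbb H_0$ from $\mathbb H_1$ with vanishing error probabilities.*

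Take $D=\lceil\ln^2d\rceil$. From (a), the low-degree heuristic (Hopkins 2018) predicts that no polynomial-time test succeeds. If that prediction is correct, then (5) is optimal among polynomial-time estimators, up to logarithmic factors, in the range (6). Theorem 3 itself is unconditional. The prediction is unproved, and some general forms of the heuristic are false (Holmgren and Wein 2021).

## Related Work

The closest upper bounds are those for trace norm regularization (Rohde and Tsybakov 2011; Negahban and Wainwright 2011; Koltchinskii, Lounici, and Tsybakov 2011). In our setting this theory gives prediction error of order $\sigma^2\kappa rM$. Multi-stage relaxation was analyzed for sparse vectors by Zhang (2010), and for matrices by Han and Zhang (2016) and Bi, Pan, and Sun (2020). Gui and Gu (2015) study nonconvex penalties, whose gains concern large singular values. For iterative thresholding, Liu and Barber (2020) show that linear dependence on $\kappa$ is the best possible in their restricted optimality guarantee. Lin, Mirrokni, and Woodruff (2026) prove a conditional barrier of the same order for the support size in sparse least squares.

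Rank-constrained least squares has nearly optimal prediction error for every design (Law et al. 2021), but no efficient algorithm for it is known. Cai, Chakraborty, and Kpotufe (2026) obtain sharp subspace estimation rates for well-conditioned designs. Boursier, Konobeev, and Flammarion (2022) treat isotropic random designs with fewer than $d$ samples per task, a regime that Assumption 1 excludes.

Several of our tools are borrowed. Step 1 is Gaussian sample cloning (Nemirovski 2000). The relaxation $\mathcal F$ was used for subspace estimation by Dalalyan, Juditsky, and Spokoiny (2008). Step 7 is online gradient descent (Zinkevich 2003). Controlling data reuse through short descriptions follows Dwork et al. (2015), and the concentration step in Lemma 1 follows an idea of Bellec, Lecué, and Tsybakov (2017). To our knowledge, the score $\varphi_l$ and its two properties in Theorem 1 are new.

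Computational gaps tied to restricted eigenvalues were established for sparse regression by Zhang, Wainwright, and Jordan (2014). Our hard designs hide a poorly observed direction, as in the negatively spiked models of Bandeira, Kunisky, and Wein (2020), Kelner et al. (2024), and Buhai, Ding, and Tiegel (2024). Our notion of degree is a form of coordinate degree (Hopkins 2018; Kunisky 2024). The use of Jensen's inequality followed by a triangular inversion adapts the method of Schramm and Wein (2022).

## Conclusion and Future Work

Choosing the exempt subspace from the gradient lowers the prediction error of multi-stage reduced-rank MTL from $\sigma^2\kappa r(d+m)$ to $\sigma^2r(d+m+\sqrt{\kappa dm\gamma})$, while keeping minimax trace norm error.

The method needs Gaussian noise of known variance. Its constants are not optimized, and we have not evaluated it empirically. We do not know whether the factor $\sqrt\gamma$ is needed, or whether efficient methods can do better at ranks far from $\sqrt m$.

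## Supplementary Material

### Proof of Theorem 1

We use two standard Gaussian facts.

**(G1)** If a centered Gaussian matrix $\Xi\in\mathbb R^{p\times p'}$ satisfies $\operatorname{Var}\langle\Xi,A\rangle\le v^2\|A\|_F^2$ for all $A$, then $\mathbb E\|\Xi\|\le v(\sqrt p+\sqrt{p'})$. For i.i.d. entries this is Gordon's bound. The general case follows by adding an independent Gaussian matrix that makes the entries i.i.d. and applying Jensen's inequality.

**(G2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$. The same holds with the median in place of the mean.

The vectors $\xi_j=y^{(j)}-\mathcal X\bar W$ are jointly Gaussian, with cross-covariances
$$\big(\sigma^2+\bar\sigma^2(\delta_{jj'}-\tfrac13)\big)I=\bar\sigma^2\delta_{jj'}I.$$
They are therefore independent. The errors $E_j=Z_j-\bar W$ satisfy the hypothesis of (G1) with $v=\nu:=\bar\sigma/\sqrt\mu$.

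Each $K\in\mathcal F$ has at most $2r$ eigenvalues that are at least $1/2$, so step 4 is well defined. The matrix $\sqrt m\,\tilde B_l$ is a point $z\in\mathbb Z^{2rd}$ with $\|z\|_2^2\le2rm$. The number of such points is at most
$$\sum_{z\in\mathbb Z^{2rd}}e^{(2rm-\|z\|_2^2)d/m}\le\Big(e\big(1+\sqrt{\pi m/d}\big)\Big)^{2rd}\le(57m/d)^{rd}\le e^{5rd\gamma}.$$
Thus all projectors $P_l$ lie in a family $\mathcal P$ that is determined by $y^{(0)}$ and satisfies
$$\ln|\mathcal P|\le5rd\gamma\le5rm. \tag{8}$$
Every $P\in\mathcal P$ has a kernel of dimension at most $3r$.

For $P\in\mathcal P$, let $W_P$ be the unique solution of (1) with data $y^{(1)}$, and let $G_P=\mathcal X^*(y^{(1)}-\mathcal XW_P)/\lambda$. Optimality says that $G_P$ is a subgradient of $\|P\cdot\|_*$ at $W_P$. Hence
$$G_P=PG_P,\qquad\|G_P\|\le1,\qquad\langle G_P,W_P\rangle=\|PW_P\|_*. \tag{9}$$

**Lemma 1.** *With probability at least $1-e^{-3rm}$, every $P\in\mathcal P$ satisfies*
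$$\|\mathcal X(W_P-\bar W)\|_2^2\le64\bar\sigma^2rm+2\lambda\langle G_P,\bar W\rangle.$$

*Proof.* Condition on $y^{(0)}$ and fix $P$. Let $\Pi$ project onto the image under $\mathcal X$ of $\{A:PA=0\}+\operatorname{span}(\bar W)$. Its rank is at most $3rm+1\le4rm$. Define
$$\mathcal K=\{\zeta:\ \Pi\zeta=0,\ \|\mathcal X^*\zeta\|\le\lambda\}.$$
For $\zeta\in\mathcal K$ and every $W$,
$$\langle\zeta,\mathcal X(W-\bar W)\rangle=\langle\zeta,\mathcal X(PW)\rangle\le\lambda\|PW\|_*. \tag{10}$$

By (G1), $\mathbb E\|\mathcal X^*(I-\Pi)\xi_1\|\le2\bar\sigma\sqrt{Lm}=\lambda/4$. Also $\mathbb E\|\Pi\xi_1\|_2^2\le4\bar\sigma^2rm$. By Markov's inequality, with probability at least $1/2$ we have both $(I-\Pi)\xi_1\in\mathcal K$ and $\|\Pi\xi_1\|_2\le4\bar\sigma\sqrt{rm}$. So $\operatorname{dist}(\xi_1,\mathcal K)$ has a median of at most $4\bar\sigma\sqrt{rm}$. By (G2),
$$\operatorname{dist}(\xi_1,\mathcal K)\le8\bar\sigma\sqrt{rm}$$
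except with probability $e^{-8rm}$. By (8), this holds for all $P$ except with probability $e^{-3rm}$.

Put $\Delta=W_P-\bar W$. Since $\lambda G_P=\mathcal X^*(\xi_1-\mathcal X\Delta)$, relations (9) and (10) give
$$\begin{aligned}\|\mathcal X\Delta\|_2^2&=\langle\xi_1,\mathcal X\Delta\rangle-\lambda\|PW_P\|_*+\lambda\langle G_P,\bar W\rangle\\&\le8\bar\sigma\sqrt{rm}\,\|\mathcal X\Delta\|_2+\lambda\langle G_P,\bar W\rangle.\end{aligned}$$
The inequality $ab\le(a^2+b^2)/2$ finishes the proof. ∎

**Lemma 2.** *With probability at least $1-e^{-3rd\gamma}$, every $P\in\mathcal P$ satisfies $\|E_2G_P^T\|_{r^+}\le\eta$.*

*Proof.* Condition on $y^{(0)}$ and $y^{(1)}$, which fixes all $G_P$. Since $\|G_P\|\le1$, the $d\times d$ matrix $E_2G_P^T$ satisfies the hypothesis of (G1) with $v=\nu$. Hence $\mathbb E\|E_2G_P^T\|_{r^+}\le2\nu r\sqrt d$.

The norm $\|\cdot\|_{r^+}$ is $\sqrt r$-Lipschitz with respect to the Frobenius norm. By (G2), it exceeds its mean by $4\nu r\sqrt{d\gamma}$ with probability at most $e^{-8rd\gamma}$. A union bound using (8) completes the proof. ∎

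By (G1) and (G2), $\|E_0\|\le\epsilon$ and $\|E_2\|\le\epsilon$ except with probability $2e^{-2m}$. Work on the event where these bounds and both lemmas hold. Since $d\gamma\le m$, it has probability at least $1-4e^{-2d\gamma}$. It does not depend on $K_1$.

Put $N=P_0\bar W$, which has rank at most $r$. Weyl's inequality gives $\|P_0Z_0\|\le\epsilon$. Consequently
$$\|N\|\le2\epsilon,\qquad Y=N+P_0E_2,\qquad\|Y\|\le3\epsilon,\qquad\|W_0-\bar W\|\le2\epsilon. \tag{11}$$
Let $K^*\in\mathcal F$ be the projector onto the column space of $N$. Then $(I-K^*)Y=(I-K^*)P_0E_2$, so Lemma 2 gives $\varphi_l(K^*)\le\eta$ for every $l$.

Now fix a stage and drop its index. Since $G=PG$ and $P=PP_0$,
$$\langle G,\bar W\rangle=\operatorname{tr}(PNG^T)\le\|PNG^T\|_*.$$
Since $P\tilde B=0$,
$$PN=P(I-BB^T)N+P(B-\tilde B)B^TN.$$
On the range of $I-BB^T$, the eigenvalues of $I-K$ exceed $1/2$. Thus $I-BB^T=A(I-K)$ for some $A$ with $\|A\|\le2$, and
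$$\langle G,\bar W\rangle\le2\|(I-K)NG^T\|_*+\|B-\tilde B\|_F\|N\|_F .$$
The matrix $(I-K)NG^T$ has rank at most $r$, so its trace norm equals its $\|\cdot\|_{r^+}$ norm. By (11) and Lemma 2, this is at most $\varphi(K)+\eta$. The last term is at most
$$\sqrt{2rd/m}\cdot2\epsilon\sqrt r=8\sqrt2\,\nu r\sqrt d\le2\eta.$$
Hence $\langle G,\bar W\rangle\le2\varphi(K)+4\eta$, and Lemma 1 gives (2). ∎

### Proof of Theorem 2

Assume $d\le m$ and work on the same event. The matrix $-J_j$ is a subgradient of $\varphi_j$ at $K_j$ in the space of symmetric matrices. By (9) and (11), $\|J_j\|_F\le3\epsilon\sqrt r$. With $\tau_j=1/(3\epsilon\sqrt j)$, convexity and the nonexpansiveness of projection give
$$\varphi_j(K_j)-\varphi_j(K^*)\le\frac{\|K_j-K^*\|_F^2-\|K_{j+1}-K^*\|_F^2}{2\tau_j}+\frac{9\epsilon^2r\tau_j}{2}.$$
The squared diameter of $\mathcal F$ is at most $2r$, and $1/\tau_j$ increases with $j$. Summing over $j\le l$ therefore bounds the total by
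$$\frac r{\tau_l}+\frac{9\epsilon^2r}2\sum_{j\le l}\tau_j\le6\epsilon r\sqrt l .$$
So the selected stage has $\varphi_j(K_j)\le\eta+6\epsilon r/\sqrt l$. Substituting into (2),
$$\|\mathcal X(W_j-\bar W)\|_2^2\le\bar\sigma^2r\Big(64m+576\sqrt{\kappa dm\gamma}+768\,m\sqrt{\kappa/l}\Big).$$

The matrix $W_0-\bar W$ has rank at most $2r$, so (11) shows that $\bar W\in\mathcal W$. Projecting onto the convex set $\mathcal W$ in the norm $\|\mathcal X\cdot\|_2$ cannot increase the distance to $\bar W$. This proves (4), and (5) follows.

Finally, $\mathcal W$ has diameter at most $8r\epsilon$ in trace norm and $4\epsilon$ in spectral norm. This proves (3). ∎

### Proof of Theorem 3

Put $\mathcal E=\kappa\alpha\theta^2$. The conditions (6) imply, for large $d$,
$$m\le d^2,\qquad D\le\sqrt d,\qquad \alpha d=o(q),\qquad d^{1/4}\le\theta^2\le\mathcal E=o(q),\qquad\mathcal E\asymp\sqrt{\kappa d}/D.$$
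Write $u=\sqrt\alpha\,x+\sqrt{1-\alpha}\,x'$, with unit vectors $x$ in the range of $F$ and $x'$ in its kernel. Then
$$Fy=\sqrt{\mathcal E}\,x+Fg,\qquad(I-F)y=\theta\sqrt{1-\alpha}\,x'+(I-F)g.$$
Before conditioning on (7), Gaussian and chi-square tail bounds show that, except with probability $Ce^{-\theta^2/C}$,
$$|\langle g,x\rangle|,\,|\langle g,x'\rangle|\le\theta,\qquad\|Fy\|_2^2\ge q/2,\qquad\|(I-F)y\|_2^2\ge d/2.$$
In that case $c^2\le8\mathcal E/q$ and $c'^2\le8\theta^2/d$. Since $\alpha\mathcal E/q=\theta^2/d$, condition (7) follows. Its failure probability is thus $o(1/m)$, and by symmetry it does not depend on $u$.

For uniform $u$, let $\pi_t$ be the conditional law of $u$ given $t$. Let $e,e'$ be the directions of $Fy$ and $(I-F)y$. By rotation invariance, under $\pi_t$,
$$x=ce+\sqrt{1-c^2}\,x_1,\qquad x'=c'e'+\sqrt{1-c'^2}\,x_2. \tag{12}$$
Here $x_1,x_2$ are independent uniform unit vectors in $\operatorname{range}(F)\cap e^\perp$ and $\ker(F)\cap e'^\perp$. These spaces have dimensions $q-1$ and $d'=d-q-1$.

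The inner product of two independent uniform unit vectors in $\mathbb R^p$ has density $\omega_p(\rho)=z_p(1-\rho^2)^{(p-3)/2}$ on $(-1,1)$. The normalizing constant satisfies $z_p\asymp\sqrt p$ for all real $p\ge2$.

**Lemma 3.** *There is an absolute constant $\Lambda\ge1$ with the following property. If $t$ satisfies (7) and $u,u'$ are independent draws from $\pi_t$, then the law of $\langle u,u'\rangle$ has a density $H_t$ relative to $\omega_d$ with $\|H_t\|_{L^{D+1}(\omega_d)}\le\Lambda$.*

*Proof.* By (12), the inner product is $\rho=\beta+(1-\beta)\tilde\rho$, where
$$\tilde\rho=a\rho_1+(1-a)\rho_2,\qquad a=\frac{\alpha(1-c^2)}{1-\beta}\le2\alpha,$$
and $\rho_1\sim\omega_{q-1}$ and $\rho_2\sim\omega_{d'}$ are independent. Concavity of $\ln(1-\rho^2)$ gives
$$1-\rho_2^2\le(1-\tilde\rho^2)(1-\rho_1^2)^{-a}.$$
Conditioning on $\rho_1$, we see that the density of $\tilde\rho$ is at most
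$$\frac{\omega_{d'}(\tilde\rho)}{1-a}\,\mathbb E(1-\rho_1^2)^{-ad/2}=\frac{\omega_{d'}(\tilde\rho)}{1-a}\cdot\frac{z_{q-1}}{z_{q-1-ad}}\le C\omega_{d'}(\tilde\rho),$$
because $ad=o(q)$. Next,
$$\frac{1-\tilde\rho^2}{1-\rho^2}=\frac{1-2\beta/(1+\rho)}{(1-\beta)^2}\le e^{2\beta|\rho|+2\beta^2}.$$
Since $d\beta^2\le256/D$, it follows that
$$H_t(\rho)\le C(1-\rho^2)^{-(q+1)/2}e^{d\beta|\rho|}.$$
For large $d$ we have $(D+1)(q+1)+3\le d/2$. Therefore
$$\int H_t^{D+1}\omega_d\le C^{D+1}\sqrt d\int_{\mathbb R}e^{(D+1)d\beta|\rho|-d\rho^2/4}\,d\rho\le C^{D+1}e^{(D+1)^2d\beta^2}\le\Lambda^{D+1}.\qquad∎$$

**Lemma 4.** *Let $t$ satisfy (7), and let $1\le j\le D$. The law $\int\mathbb Q_u^{\otimes j}\,\pi_t(du)$ has a density relative to $\mathbb Q^{\otimes j}$ whose $L^2$ norm is at most $\Lambda^j$.*

*Proof.* The measures $\pi_t$ are singular, so we first smooth them. Let $\ell_t(u)$ be the $\pi_t$-mass of a small spherical cap around $u$, divided by the uniform mass of that cap. By Bayes' rule, $\ell_t(u)\,\mathbb Q(dt)$ is the average of $\mathbb Q_v$ over $v$ in the cap. With $du$ the uniform probability measure, put
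$$p(t_1,\dots,t_j)=\int\ell_t(u)\prod_{i=1}^j\ell_{t_i}(u)\,du.$$
The map $v\mapsto\mathbb Q_v$ is rotation equivariant, hence weakly continuous. So $p\,d\mathbb Q^{\otimes j}$ converges weakly to the law in the lemma as the cap shrinks.

Let $\tilde H_t(u,u')$ be the average of $\ell_t(Ou)\ell_t(Ou')$ over a uniform orthogonal matrix $O$. A rotation invariant law on pairs of unit vectors is determined by the law of their inner product. Hence $\tilde H_t$ is the function $H_t(\langle u,u'\rangle)$ averaged over caps in both arguments. By Lemma 3 and Jensen's inequality, its $L^{D+1}(du\,du')$ norm is at most $\Lambda$. The same bound holds for the rotation invariant function
$$\bar H(u,u')=\int\ell_{t'}(u)\ell_{t'}(u')\,\mathbb Q(dt')=\int\tilde H_{t'}(u,u')\,\mathbb Q(dt').$$
By invariance and Hölder's inequality,
$$\|p\|_{L^2}^2=\iint\ell_t(u)\ell_t(u')\bar H^j\,du\,du'=\iint\tilde H_t\bar H^j\,du\,du'\le\Lambda^{j+1}\le\Lambda^{2j}.$$
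Testing against bounded continuous functions passes this bound to the weak limit. ∎

We also need two identities for a Poisson process $\Psi$ with finite intensity measure $\varrho$ (Last and Penrose 2017, Chapters 4 and 18). Write $\nabla_tf(\Psi)=f(\Psi\cup\{t\})-f(\Psi)$. For square-integrable $f$, the Fock space identity states that
$$\operatorname{Var}f(\Psi)=\sum_{j\ge1}\frac1{j!}\int\big(\mathbb E\nabla_{t_1}\cdots\nabla_{t_j}f(\Psi)\big)^2\,d\varrho^{\otimes j}.$$
For $\psi\ge0$, Mecke's formula states that
$$\mathbb E\sum_{\substack{t_1,\dots,t_j\in\Psi\\\text{distinct}}}\psi(t_1,\dots,t_j,\Psi)=\int\mathbb E\,\psi\big(t_1,\dots,t_j,\Psi\cup\{t_1,\dots,t_j\}\big)\,d\varrho^{\otimes j}.$$

**Part (a).** Put $k=m/r$, $\bar m=m/2$ and $\delta=\Lambda k/\sqrt{\bar m}\le\sqrt2\Lambda D^{-2}$. Fix $t_0$, suppress it from the notation, and let $V^2=\operatorname{Var}f(\mathcal B)$. For $j\ge1$ define
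$$a_j(t_1,\dots,t_j)=\mathbb E\,\nabla_{t_1}\cdots\nabla_{t_j}f(\mathcal B),$$
$$b_j(t_1,\dots,t_j)=\mathbb E\,\nabla_{t_1}\cdots\nabla_{t_j}f(\mathcal B\cup\mathcal C_1\cup\dots\cup\mathcal C_j).$$
Here the $\mathcal C_i$ are independent extra clusters, with centers drawn from $\pi_{t_i}$. Norms below are in $L^2(\mathbb Q^{\otimes j})$, and they are finite by the growth condition. The degree bound gives $a_j=0$ for $j>D$.

Given its centers, $\mathcal B$ is a Poisson process with intensity $k\sum_u\mathbb Q_u$. Apply the Fock space identity conditionally on the centers, and keep only the terms in which $t_1,\dots,t_j$ come from distinct centers. Now take expectations, using Mecke's formula for the centers. This contributes a factor $(r/2)^j$ and adds $j$ independent uniform centers with their clusters. Jensen's inequality conditionally on $t_1,\dots,t_j$ then gives
$$V^2\ge\sum_{j\ge1}\frac{\bar m^j}{j!}\|b_j\|^2. \tag{13}$$

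We next pass from $b_j$ to $a_j$. For any finite set $\mathcal C$ of added tasks,
$$f(\mathcal B\cup\mathcal C)=\sum_{T\subseteq\mathcal C}\Big(\prod_{t\in T}\nabla_t\Big)f(\mathcal B). \tag{14}$$
Insert this into $b_j$. The empty set contributes $a_j$. Consider the subsets containing $i_1,\dots,i_j$ tasks from the respective clusters, with total $i\ge1$. They contribute $k^i/(i_1!\cdots i_j!)$ times the integral of $a_{j+i}$ against a product of the laws in Lemma 4. By Cauchy–Schwarz, that integral has norm at most $\Lambda^i\|a_{j+i}\|$. The multinomial theorem gives
$$\|b_j-a_j\|\le\sum_{i=1}^{D-j}\frac{(jk\Lambda)^i}{i!}\|a_{j+i}\|. \tag{15}$$

Let $A=\max_{1\le j\le D}\sqrt{\bar m^j/j!}\,\|a_j\|$. Since $(j+i)!/j!\le D^i$ in (15), inequalities (13) and (15) imply
$$A\le V+A\big(e^{D^{3/2}\delta}-1\big).$$
As $D^{3/2}\delta\to0$, eventually $A\le2V$.

Given $t_0$, hypothesis $\mathbb H_1$ adds one cluster with center drawn from $\pi_{t_0}$. By (14) and Lemma 4,
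$$\big|\mathbb E_1[f\mid t_0]-\mathbb E_0[f\mid t_0]\big|\le\sum_{j=1}^D\frac{(k\Lambda)^j}{j!}\|a_j\|\le2V\sum_{j\ge1}\delta^j\le4\delta V.$$
The law of $t_0$ is the same under both hypotheses, and $\mathbb EV\le\sqrt{\operatorname{Var}_0f}$. Averaging over $t_0$ proves (a).

**Part (b).** Removing the conditioning (7) changes each hypothesis by $o(1)$ in total variation, so we remove it.

The test accepts $\mathbb H_0$ if there are more than $m$ tasks, counting $t_0$. Otherwise it proceeds as follows.

1. For each task, form $y^\pm=(y\pm h)/\sqrt2$ with a fresh $h\sim\mathcal N(0,I)$. Given the design and center, these are independent responses with weight vector $\theta u/\sqrt2$ and unit noise variance.
2. Pad the collection to $m$ tasks, using identity designs and pure noise responses. Order the tasks at random and run the estimator on the responses $y^+$.
3. For the task $t_0$, let $\hat w$ be its estimated weight vector and let $\hat x$ be the direction of $FX\hat w$. If this vector is zero, use any unit vector in the range of $F$.
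4. Accept $\mathbb H_1$ if $\langle\hat x,y^-\rangle\ge\frac12\sqrt{\mathcal E/2}$, where $y^-$ belongs to $t_0$.

The statistic equals $\sqrt{\mathcal E/2}\,\langle\hat x,x\rangle$ plus a standard normal variable, and $\mathcal E\to\infty$. It therefore suffices to control $\langle\hat x,x\rangle$ under each hypothesis.

Under $\mathbb H_0$, the other tasks are independent of $t_0$ and its center. Given the input of the estimator, the law of $x$ is invariant under orthogonal maps of $\operatorname{range}(F)$ that fix $Fy^+$. Let $c_+$ be the cosine between $x$ and $Fy^+$. Then
$$\mathbb E\langle\hat x,x\rangle^2\le\mathbb Ec_+^2+\frac1{q-1}\to0,$$
because $c_+^2\le C\mathcal E/q=o(1)$ with probability tending to one. So the test accepts $\mathbb H_0$ with probability tending to one.

For $\mathbb H_1$, first consider running steps 1 and 2 on a pool $\mathcal B$ alone. Call a task *bad* if its squared prediction error exceeds $\mathcal E/32$, and call all tasks bad if $|\mathcal B|>m$. The size $|\mathcal B|$ has mean $m/2$ and variance $\frac r2(k+k^2)=o(m^2)$. So with probability tending to one, the pool has at most $m$ tasks and at most $r$ centers. The assumed guarantee then bounds the total error, with probability tending to one, by
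$$o\big(r\sqrt{\kappa dm}/D^3\big)=o(m\mathcal E),$$
which allows only $o(m)$ bad tasks. Since $\mathbb E|\mathcal B|^2=O(m^2)$, the expected number of bad tasks is also $o(m)$.

Mark each task with its center, and apply Mecke's formula first to the tasks and then to the centers. Because steps 1 and 2 treat all tasks symmetrically, this expected number equals $m/2$ times the probability that $t_0$ is bad under $\mathbb H_1$. That probability therefore tends to zero.

When $t_0$ is not bad, $FX\hat w$ lies within $\frac14\sqrt{\mathcal E/2}$ of $\sqrt{\mathcal E/2}\,x$. Hence $\langle\hat x,x\rangle\ge\sqrt{15}/4$, and the test accepts $\mathbb H_1$ with probability tending to one. ∎
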